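# SYMMETRIC ERROR ESTIMATES, UNIFORM FOR SMALL PENALTY PARAMETERS, FOR DISCONTINUOUS GALERKIN APPROXIMATIONS OF A SEMILINEAR PARABOLIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for a semilinear parabolic equation with an unconstrained control acting on the whole domain. It is discretized by discontinuous Galerkin time stepping of any degree and conforming elements in space. The derivative of the nonlinearity grows like $|s|^m$, $m\ge0$, with a matching local Lipschitz bound, and the data satisfy an $L^q$ condition. Let the penalty parameter $\alpha$ lie below a threshold that depends on the data but not on the mesh. We prove that the optimality system then has exactly one solution, and we bound the error of every discrete solution by projection errors. For $m>0$ the bound includes a projection term of order $m+2$. The constant is independent of $\alpha$ if the spatial $L^2$ projections are stable and $h^2\le C\tau$ wherever the subspace changes. No upper bound on $h$ or $\tau$ and no second order condition is assumed.

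## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $Q=(0,T)\times\Omega$. Given a target $U$ and a penalty parameter $\alpha>0$, we minimize

$$J(y,g)=\frac12\int_0^T\|y-U\|_{L^2(\Omega)}^2dt+\frac\alpha2\int_0^T\|g\|_{L^2(\Omega)}^2dt\tag{1.1}$$

over the states $y$ and controls $g$ that satisfy

$$\begin{cases}y_t-\operatorname{div}[A(x)\nabla y]+\phi(y)=f+g&\text{in }Q,\\ y=0&\text{on }(0,T)\times\partial\Omega,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

Close tracking requires small $\alpha$, and the state and its adjoint $\mu=-\alpha g$ are then strongly coupled. The question is how much accuracy a discontinuous Galerkin (DG) scheme loses through this coupling.

Let $e,r$ be the errors in $y,\mu$, let $e_p,r_p$ be the errors of their standard DG projections, and let $e_0$ be the initial error. Put $X=L^\infty[0,T;L^2(\Omega)]\cap L^2[0,T;H^1_0(\Omega)]$. For a fixed spatial subspace, the symmetric estimate of Chrysafinos and Karatzas [5, Theorem 5.16] reads

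$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le C\alpha^{-2}\big(\|e_0\|_{L^2(\Omega)}^2+\|e_p\|_X^2+\|r_p\|_X^2\big).\tag{1.3}$$

It is derived for $d=2$, small $\alpha$ and quasi-uniform time steps $\tau\le C\alpha^{1/2}$. It assumes $y_0\in H_0^1(\Omega)$, $f\in L^2(Q)$ and a bound on the optimal state. Its proof uses that $\phi$ is monotone and that $\phi$ and $\phi'$ are globally Lipschitz.

For the same dimension and nonlinearities we prove

$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le C\big(\|e_0\|_{L^2(\Omega)}^2+\|e_p\|_X^2+\alpha^{-1}\|r_p\|_X^2\big),\qquad0<\alpha\le\alpha_0,\tag{1.4}$$

provided the $L^2$ projection onto the subspace is stable in $H_0^1(\Omega)$. The two sides now carry the same norm. The numbers $C$ and $\alpha_0$ depend on the data but not on $\alpha$, $h$ or the time partition, which is arbitrary. It suffices that $y_0\in L^2(\Omega)$, $f\in L^2[0,T;H^{-1}(\Omega)]$ and $U\in L^2(Q)$.

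Estimate (1.4) is a special case of Theorem 5.6, which also covers the following situations.

- *Other dimensions and superlinear terms.* Any $d$ and any polynomial growth as in Assumption 2.1 are allowed, for example $\phi(s)=s^3-s$. The data must satisfy an $L^q$ condition, and a projection term of higher order appears.
- *Changing subspaces.* The usual subspace error is added. The constant remains independent of $\alpha$ if $h^2\le C\tau$ next to each change.
- *Arbitrary subspaces.* Without any mesh condition, the factor $\alpha^{-1/2}$ multiplies the $L^2(Q)$ part of the projection error.

Examples show that $H_0^1$ stability is necessary for (1.4), that the power $\alpha^{-1/2}$ is sharp without it, and that $\alpha_0$ must depend on the data.

The proof has three parts. First, we bound the exact solution in $L^q(Q)$ uniformly in $\alpha$. Second, we use this bound to show that the optimality system is strongly monotone at the exact solution when tested with a rotated error. Third, we correct the DG projection by the DG solution of a forward–backward ordinary differential system. This cancels the coupling term in the consistency error, and the correction is bounded uniformly in $\alpha$ on every partition.

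### 1.1. Related results

Symmetric DG estimates without control are due to Chrysafinos and Walkington [7]. Estimates for control problems with fixed $\alpha$ are given in [14] for the heat equation, and in [15] for semilinear equations under a second order sufficient condition. Symmetric estimates for Stokes control, again with negative powers of $\alpha$, appear in [6].

The best dependence on $\alpha$ that we know for estimates of this type is that of Gaspoz, Kreuzer, Veeser and Wollner [10], for abstract linear-quadratic problems. In unsquared norms their quasi-best approximation constant is $O(\alpha^{-1/2})$. For the Poisson equation on a convex domain it stays bounded if $h=O(\alpha^{1/2})$. For coercive constraints with matching control and observation, they obtain a uniform constant after adding $\alpha^{-1/2}\|\cdot\|_{L^2}^2$ to the squared norm [10, Remark 3.3]. Such weighted norms are also used in preconditioning [17]. Theorem 5.6(a) is a semilinear parabolic counterpart of that estimate. We know of no earlier version of Theorem 5.6(b), even for $\phi=0$. The robust estimates in [12, 13] concern the distance to the target for linear equations, with $\alpha$ balanced against $h$.

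Semilinear tracking problems can have several minimizers [4, 16]. For elliptic equations, Ahmad Ali, Deckelnick and Hinze [1] showed that a stationary point with a small adjoint is a global minimizer, and we use their argument in Theorem 3.2. We take the scaling of the adjoint from [10], the testing of each equation with the other variable from [5], and the discrete characteristic function from [7]. Three further tools are classical: exponential weights [8], splitting data into a bounded and a small part [2], and contraction in a weaker metric [11].

### 1.2. Synopsis

Section 2 contains the assumptions and two inequalities for the nonlinearity. Section 3 treats the continuous problem and Section 4 the discrete one. Section 5 contains the error estimates and the examples. Quoted results are stated in two appendices.

## 2. Preliminaries

Let $H=L^2(\Omega)$ with inner product $(\cdot,\cdot)$, and let $V=H_0^1(\Omega)$ with $\|v\|_V=\|\nabla v\|_H$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$. An integral without a domain is taken over $Q$. The matrix $A$ is measurable and symmetric, with $\eta I\le A\le C_cI$ and $\eta>0$. It defines

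$$a(u,v)=\langle\mathcal Au,v\rangle=\int_\Omega A\nabla u\cdot\nabla v\,dx.$$

Norms and forms extend to pairs in the Euclidean way. For $u=(u_1,u_2)$ we put $u^\perp=(u_2,-u_1)$ and $\Sigma u=(u_2,u_1)$. Throughout,

$$\varepsilon=\alpha^{1/2},\qquad\|v\|_X^2=\|v\|_{L^\infty[0,T;H]}^2+\|v\|_{L^2[0,T;V]}^2,\qquad\|v\|_{X_\varepsilon}^2=\|v\|_X^2+\varepsilon^{-1}\|v\|_2^2.$$

The Gagliardo–Nirenberg inequality gives

$$\|v\|_{q_*}\le C\|v\|_X,\qquad q_*=2+4/d.\tag{2.1}$$

**Assumption 2.1.** *There are $m\ge0$ and $K\ge1$ such that, with $\bar m=\max\{1,m\}$, the function $\phi\in C^1(\mathbb R)$ satisfies $|\phi(0)|\le K$ and*

$$K^{-1}|s|^m-K\le\phi'(s)\le K(1+|s|^m),\qquad|\phi'(s)-\phi'(s')|\le K(1+|s|+|s'|)^{\bar m-1}|s-s'|.$$

Here $|s|^0=1$. The function $\phi$ may also depend measurably on $(t,x)$, with uniform $K$. We suppress this dependence.

**Assumption 2.2.** *We have $y_0\in H$ and $f\in L^2[0,T;V^*]$. Let $y_L$ solve $\partial_ty_L+\mathcal Ay_L=f$, $y_L(0)=y_0$. Then $U,y_L\in L^q(Q)$ for a fixed finite exponent*

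$$q\ge\max\{m+2,\ \bar m(d+2)/2\}.$$

**Remark 2.3.** Every $\phi$ with bounded Lipschitz derivative satisfies Assumption 2.1 with $m=0$. This is the class used for (1.3): applied to multiples of indicators of small sets, [5, Assumption 4.2] makes $\phi$ globally Lipschitz. Every polynomial of odd degree with positive leading coefficient is also admitted. If $d=2$ and $m\le2$, we may take $q=m+2$, and $y_L\in L^q(Q)$ is then automatic by (2.1).

Unless stated otherwise, constants depend only on $\Omega,T,\eta,C_c,K,m,q$ and the temporal degree $k$. We call them *structural*.

Let $\mathcal B(M,\delta)$ be the set of functions, or pairs, with $\|(|v|-M)_+\|_q\le\delta$. Equivalently, $v=v^\flat+v^\sharp$ with $\|v^\flat\|_\infty\le M$ and $\|v^\sharp\|_q\le\delta$. Our condition on $\alpha$ is

$$M\ge1,\qquad U,y_L\in\mathcal B(M,\delta),\qquad\alpha^{1/2}M^{\bar m}\le\delta,\tag{2.2}$$

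where $\delta\le1$ will be structural. This does not restrict the size of the data. By dominated convergence the middle condition holds for some $M$, and (2.2) then holds for all $\alpha\le\alpha_0:=\delta^2M^{-2\bar m}$.

Put $W(0,T)=L^2[0,T;V]\cap H^1[0,T;V^*]$ and

$$\mathcal V=L^2[0,T;V]\cap L^{m+2}(Q),\qquad\mathcal W=\{v\in\mathcal V:v_t\in\mathcal V^*\}.$$

States and adjoints are sought in $\mathcal W$. This space embeds in $C([0,T];H)$, and integration by parts in time is valid in it [3, Chapter II]. For $m\le4/d$ it contains $W(0,T)$.

For $z\in\mathbb R^2$ define

$$F(z)=(\phi(z_1),\phi'(z_1)z_2),\qquad\omega(z)=1+|z|^{\bar m}.$$

Then $|F(z)|\le C(1+|z|^{m+1})$.

**Lemma 2.4.** *There is a structural $\theta\in(0,1]$ with the following property. Let $z,z'\in\mathbb R^2$, $u=z'-z$, $\rho=|z_1'|^m$ and $\omega=\omega(z)$. Then, for $s\in[0,1]$ and $\gamma>0$,*

$$(\phi(z_1')-\phi(z_1))u_1\ge(c\rho-K)u_1^2,\qquad|z_2|\,|\phi'(z_1+su_1)-\phi'(z_1)|\le(\gamma\rho+C_\gamma\omega)|u_1|,\tag{2.3}$$

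$$|F(z')-F(z)|\le C(\rho+\omega)|u|,\tag{2.4}$$

$$(F(z')-F(z))\cdot(u+\theta u^\perp)\ge(c\rho-C\omega)|u|^2.\tag{2.5}$$

*Proof.* Write $F(z')-F(z)=(\beta_1u_1,\beta_2u_2+\beta_3)$, where

$$\beta_1=\int_0^1\phi'(z_1+su_1)ds,\qquad\beta_2=\phi'(z_1'),\qquad\beta_3=(\phi'(z_1')-\phi'(z_1))z_2.$$

By homogeneity and compactness, $\int_0^1|z_1+su_1|^mds\ge c\rho$. Hence $\beta_i\ge c\rho-K$ and $|\beta_i|\le C(\rho+\omega)$ for $i=1,2$. This proves the first part of (2.3).

The left side of the second part is at most $K(1+2|z_1|+|z_1'|)^{\bar m-1}|z_2||u_1|$. The claim is immediate if $m\le1$ and follows from Young's inequality if $m>1$. Taking $s=1$ bounds $\beta_3$ and gives (2.4).

Finally, the left side of (2.5) equals

$$\beta_1u_1^2+\beta_2u_2^2+\theta(\beta_1-\beta_2)u_1u_2+\beta_3(u_2-\theta u_1).$$

This is at least $\big(c\rho-K-C\theta(\rho+\omega)-2\gamma\rho-2C_\gamma\omega\big)|u|^2$. Choose $\theta$ and $\gamma$ small. □

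**Lemma 2.5.** *Let (2.2) hold and let $z\in\mathcal B(C_1M,C_1\delta)$ with $C_1$ structural. Then $\omega(z)\le CM^{\bar m}+\omega^\sharp$ with $\|\omega^\sharp\|_{(d+2)/2}\le C\delta$, and*

$$\int\omega(z)|v|^2\le C\delta\|v\|_X^2+CM^{\bar m}\|v\|_2^2\le C\delta\|v\|_{X_\varepsilon}^2.\tag{2.6}$$

*Proof.* Take $\omega^\sharp=C|z^\sharp|^{\bar m}$ and use $q\ge\bar m(d+2)/2$. Since $2/(d+2)+2/q_*=1$, Hölder's inequality, (2.1) and (2.2) give (2.6). □

## 3. The continuous optimal control problem

### 3.1. The optimality system and its linear part

The optimality system consists of (1.2), the relation $g=-\mu/\alpha$, and the adjoint equation

$$-\mu_t+\mathcal A\mu+\phi'(y)\mu=y-U,\qquad\mu(T)=0.$$

Put $z=(y,\mu/\varepsilon)$ and $\mathcal Lz=(\partial_tz_1,-\partial_tz_2)+\mathcal Az+\varepsilon^{-1}z^\perp$. The system becomes

$$\mathcal Lz+F(z)=(f,-U/\varepsilon),\qquad z_1(0)=y_0,\quad z_2(T)=0.\tag{3.1}$$

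If $u\in\mathcal W^2$ and $u_1(0)=u_2(T)=0$, integration by parts gives

$$\int_0^T\langle\mathcal Lu,u\rangle dt\ge\eta\|u\|_{L^2[0,T;V]}^2,\qquad\int_0^T\langle\mathcal Lu,u^\perp\rangle dt=\varepsilon^{-1}\|u\|_2^2.\tag{3.2}$$

For $G\in L^2(Q)^2$, let $u=SG\in W(0,T)^2$ solve $\mathcal Lu=G$ with $u_1(0)=u_2(T)=0$. With the heat solution operator $\mathcal G$ of Appendix A, this problem reads

$$u_1=\mathcal G(G_1-u_2/\varepsilon),\qquad u_2=\mathcal G^*(G_2+u_1/\varepsilon).\tag{3.3}$$

It is uniquely solvable because $I+\varepsilon^{-2}\mathcal G\mathcal G^*$ is invertible on $L^2(Q)$.

**Lemma 3.1.** *The operator $S$ extends continuously to $L^1(Q)^2$, and*

$$\|SG\|_s\le C\varepsilon\|G\|_s\qquad(1\le s\le\infty),\tag{3.4}$$

$$\|SG\|_{s_2}\le C_{s_1,s_2}\|G\|_{s_1}\qquad\Big(1<s_1\le s_2<\infty,\ \ \frac1{s_1}-\frac1{s_2}\le\frac2{d+2}\Big).\tag{3.5}$$

*If $G\in L^{q/(m+1)}(Q)^2$, then $u=SG$ belongs to $\mathcal W^2$ and solves $\mathcal Lu=G$, $u_1(0)=u_2(T)=0$.*

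*Proof.* Let $G$ be bounded and $u=SG$.

*Step 1: A weighted estimate.* Fix $(t_0,x_0)\in Q$ and put

$$w=\exp\big(-\gamma|t-t_0|/\varepsilon-\gamma|x-x_0|/\varepsilon^{1/2}\big).$$

Test the equation with $w(u+u^\perp)$, and let $\Theta=\frac12u_1^2+u_1u_2-\frac12u_2^2$. Since $\Theta(T)\ge0\ge\Theta(0)$, the time derivatives contribute

$$\Big[\int_\Omega w\Theta\,dx\Big]_0^T-\int w_t\Theta\ge-\gamma\varepsilon^{-1}\int w|u|^2.$$

By the symmetry of $A$, the diffusion contributes at least

$$\int w\big(\eta|\nabla u|^2-C\gamma\varepsilon^{-1/2}|\nabla u||u|\big)\ge-C\gamma^2\varepsilon^{-1}\int w|u|^2.$$

The coupling contributes $\varepsilon^{-1}\int w|u|^2$. For a small structural $\gamma$ we obtain $\int w|u|^2\le C\varepsilon^2\int w|G|^2$. As $\int w\le C\varepsilon^{1+d/2}$, it follows that

$$\varepsilon^{-1-d/2}\int w|u|\le C\varepsilon\|G\|_\infty.\tag{3.6}$$

*Step 2: The maximum norm.* The components of $u$ satisfy

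$$(\partial_t+\mathcal A+\varepsilon^{-1})u_1=G_1+\frac{u_1-u_2}\varepsilon,\qquad(-\partial_t+\mathcal A+\varepsilon^{-1})u_2=G_2+\frac{u_1+u_2}\varepsilon.$$

Extend $u$ and $G$ by zero. Duhamel's formula and (A.1) give $|u|\le\Gamma_\varepsilon*(\varepsilon|G|+|u|)$, where

$$\Gamma(t,x)=C|t|^{-d/2}e^{-|t|-c|x|^2/|t|},\qquad\Gamma_\varepsilon(t,x)=\varepsilon^{-1-d/2}\Gamma(t/\varepsilon,x/\varepsilon^{1/2}).$$

We have $\Gamma\in L^s(\mathbb R^{1+d})$ for $1\le s<1+2/d$. Finitely many applications of Young's convolution inequality therefore show that $u$ is bounded.

By dominated convergence there is a structural $C$ such that $(\Gamma-Ce^{-\gamma|t|-\gamma|x|})_+$ has integral at most $1/2$. With (3.6), for almost every $(t_0,x_0)$,

$$|u(t_0,x_0)|\le C\varepsilon\|G\|_\infty+\tfrac12\|u\|_\infty.$$

This is (3.4) for $s=\infty$.

*Step 3: The other exponents.* Under the homogeneous end conditions, the form $\int_0^T\langle\mathcal Lu,\Sigma v\rangle dt$ is symmetric. Thus $\Sigma S$ is self-adjoint, and duality and interpolation give (3.4) for all $s$. Estimate (3.5) follows from (3.3), (3.4) and (A.2).

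In particular $\|u\|_q\le C\|G\|_{q/(m+1)}$. Since $q\ge m+2$, we have $q/(m+1)\ge(m+2)'\ge q'$. So (3.2) bounds $u$ in $L^2[0,T;V]$ by the same norm of $G$, and the equation bounds $u_t$ in $\mathcal V^*$. The last assertion follows by density. □

### 3.2. Existence and uniqueness of the optimal solution

**Theorem 3.2.** *There are structural constants $C_1\ge1$ and $\delta_1\in(0,1]$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let (2.2) hold with $\delta\le\delta_1$. Then (3.1) has exactly one solution $z\in\mathcal W^2$, and $z\in\mathcal B(C_1M,C_1\delta)$. If $|U|,|y_L|\le M$, then $|z|\le C_1M$. The associated pair $(y,g)$ is the unique minimizer of (1.1)–(1.2) in $\mathcal W\times L^2(Q)$.*

*Proof. Step 1: Existence.* Put

$$z_L=(y_L,0)+\varepsilon^{-1}S(0,y_L-U),\qquad\Psi(z)=z_L-SF(z).$$

The components of $z_L$ lie in $W(0,T)\cap L^q(Q)$, which is contained in $\mathcal W\cap L^{q_*}(Q)$. By (3.4) we can fix $C_1$ so that $z_L\in\mathcal B(C_1M/2,C_1\delta/2)$. Let

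$$Z=\mathcal B(C_1M,C_1\delta)\cap L^{q_*}(Q)^2.$$

This set is closed in $L^{q_*}(Q)^2$ by Fatou's lemma.

For $z\in Z$ we can write $F(z)=G^\flat+G^\sharp$ with $\|G^\flat\|_\infty\le CM^{m+1}$ and $\|G^\sharp\|_{q/(m+1)}\le C\delta^{m+1}$. By (3.4) and (2.2), $\|SG^\flat\|_\infty\le C\delta M$. If $m>0$, then $\|SG^\sharp\|_q\le C\delta^{m+1}$ by (3.5). If $m=0$, then $\|SG^\sharp\|_q\le C\varepsilon\delta\le C\delta^2$. Hence $\Psi(z)\in\mathcal B(C_1M,C_1\delta)$ for small $\delta$.

For $z,z'\in Z$, (2.4) and Lemma 2.5 give

$$|F(z')-F(z)|\le C(M^{\bar m}+\omega^\sharp)|z'-z|,\qquad\|\omega^\sharp\|_{(d+2)/2}\le C\delta.$$

Split $F(z')-F(z)$ accordingly. Apply (3.4) with $s=q_*$ to the first part, and (3.5) with $(s_1,s_2)=(q_*',q_*)$ to the second. This yields

$$\|\Psi(z')-\Psi(z)\|_{q_*}\le C\delta\|z'-z\|_{q_*}.$$

Since $0\in Z$ and $\Psi(0)\in L^{q_*}(Q)^2$, the map $\Psi$ is a contraction of $Z$ for small $\delta$. By Lemma 3.1 its fixed point lies in $\mathcal W^2$ and solves (3.1). If $|U|,|y_L|\le M$, the same bounds show that the closed subset $\mathcal B(C_1M,0)$ is invariant, so it contains the fixed point.

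*Step 2: Uniqueness.* Let $z'\in\mathcal W^2$ be any solution, $u=z'-z$ and $\rho=|z_1'|^m$. Test the difference of the equations with $u+\theta u^\perp$. By (3.2), (2.5) and (2.6),

$$\|u\|_{L^2[0,T;V]}^2+\varepsilon^{-1}\|u\|_2^2+\int\rho|u|^2\le C\delta\|u\|_{X_\varepsilon}^2.$$

Next test the first component with $u_1$ on $(0,t)$ and the second with $u_2$ on $(t,T)$. By (2.4),

$$\tfrac12\|u(t)\|_H^2\le\varepsilon^{-1}\|u\|_2^2+C\int(\rho+\omega(z))|u|^2\le C\delta\|u\|_{X_\varepsilon}^2.$$

Thus $\|u\|_{X_\varepsilon}^2\le C\delta\|u\|_{X_\varepsilon}^2$, and $u=0$ for small $\delta$.

*Step 3: Optimality.* Let $(y+v,g+w)$ satisfy (1.2), and put $R=\phi(y+v)-\phi(y)-\phi'(y)v$. Testing the adjoint equation with $v$ gives $\int(y-U)v=\int\mu(w-R)$. Hence, as in [1],

$$J(y+v,g+w)-J(y,g)=\tfrac12\|v\|_2^2+\tfrac\alpha2\|w\|_2^2-\int\mu R.\tag{3.7}$$

Let $\mathcal D=\varepsilon^{-1}\|v\|_2^2+\varepsilon\|w\|_2^2$ and $\rho=|y+v|^m$. The energy estimate for $v$ and the first part of (2.3) give

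$$\|v\|_X^2+\int\rho v^2\le C\big(\|w\|_2\|v\|_2+\|v\|_2^2\big)\le C\mathcal D.$$

By the second part of (2.3) and by (2.6), $\int|\mu R|\le C\varepsilon(\gamma+C_\gamma\delta)\mathcal D$. Choose first $\gamma$ and then $\delta_1$ small. The right side of (3.7) is then at least $\varepsilon\mathcal D/4$. □

## 4. The discrete optimal control problem

### 4.1. The fully-discrete optimality system

Let $0=t^0<\dots<t^N=T$ be any partition, with $I_n=(t^{n-1},t^n]$, $\tau_n=|I_n|$ and $\tau=\max_n\tau_n$. Let $U_h^n\subset V\cap L^{m+2}(\Omega)$ be finite dimensional, and let $P_n$ be the orthogonal projection of $H$ onto $U_h^n$. Put

$$\mathcal U_h=\{v:\ v|_{I_n}\in\mathcal P_k[I_n;U_h^n],\ n=1,\dots,N\}.$$

We write $v^n$ and $v_+^n$ for the left and right limits at $t^n$, and $[v^n]=v_+^n-v^n$. By convention $v^0=v_+^N=0$. Define

$$b(u,v)=\sum_{n=1}^N\int_{I_n}(u_t,v)dt+\sum_{n=0}^{N-1}([u^n],v_+^n)=-\sum_{n=1}^N\int_{I_n}(u,v_t)dt-\sum_{n=1}^N(u^n,[v^n]).\tag{4.1}$$

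If one argument is only piecewise continuous, we use the expression that differentiates the other. For pairs, let

$$D(u,\psi)=b(u_1,\psi_1)+b(\psi_2,u_2),\qquad B(u,\psi)=D(u,\psi)+\int_0^Ta(u,\psi)dt+\varepsilon^{-1}\int u^\perp\cdot\psi.$$

Given $y_{h0}\in H$, the scheme of [5, (4.4)–(4.6)] seeks $z_h=(y_h,\mu_h/\varepsilon)\in\mathcal U_h^2$ such that

$$B(z_h,\psi)+\int F(z_h)\cdot\psi=(y_{h0},\psi_{1+}^0)+\int_0^T\langle f,\psi_1\rangle dt-\varepsilon^{-1}\int U\psi_2\qquad\forall\psi\in\mathcal U_h^2.\tag{4.2}$$

The discrete control is $g_h=-\mu_h/\alpha$. The exact solution satisfies (4.2) with $y_0$ in place of $y_{h0}$.

A discrete solution always exists. Each $y_h\in\mathcal U_h$ solves the discrete state equation for exactly one $g_h\in\mathcal U_h$, and $y_h\mapsto J(y_h,g_h)$ is a coercive $C^1$ function on a finite dimensional space. Its critical points give the solutions of (4.2).

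### 4.2. Stability estimates

On $\mathcal U_h^2$ we use the norm

$$|||u|||^2=\|u\|_{X_\varepsilon}^2+\sum_{n=0}^N\|[u^n]\|_H^2.$$

**Lemma 4.1.** *Let $u\in\mathcal U_h^2$. Then $D(u,u^\perp)=0$ and*

$$B(u,u)\ge\eta\|u\|_{L^2[0,T;V]}^2+\frac12\sum_{n=0}^N\|[u^n]\|_H^2,\qquad B(u,u^\perp)=\varepsilon^{-1}\|u\|_2^2.\tag{4.3}$$

*For every $t\in(0,T)$ that is not a node, there is $\hat u\in\mathcal U_h^2$ such that, for all $w\in\mathcal U_h$,*

$$D(u,\hat u)\ge\tfrac12\|u(t)\|_H^2,\qquad|||\hat u|||\le C|||u|||,\qquad\int|w|^m|\hat u|^2\le C\int|w|^m|u|^2.\tag{4.4}$$

*The map $u\mapsto\hat u$ is also uniformly bounded in $L^2[0,T;H]$, $L^2[0,T;V]$ and $L^\infty[0,T;H]$.*

*Proof.* We have $D(u,u^\perp)=b(u_1,u_2)-b(u_1,u_2)=0$. Averaging the two expressions in (4.1) gives $b(v,v)=\frac12\sum_n\|[v^n]\|_H^2$. With $u\cdot u^\perp=0$ and $a(u,u^\perp)=0$, this proves (4.3).

Let $t\in I_n$. Put $\hat u_1=u_1$ before $I_n$ and $\hat u_1=0$ after $I_n$. On $I_n$, let $\hat u_1$ be the discrete cut-off of Appendix B. The first expression in (4.1) telescopes to

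$$b(u_1,\hat u_1)=\frac12\|u_1(t)\|_H^2+\frac12\sum_{i=0}^{n-1}\|[u_1^i]\|_H^2.$$

Define $\hat u_2$ in the same way with time reversed. This gives the first inequality in (4.4).

The bounds in the three Bochner norms follow from Appendix B. Except at one node, each jump of $\hat u_i$ is zero or equals that of $u_i$. The remaining jump is at most $C\|u\|_{L^\infty[0,T;H]}$. This gives the second inequality.

A product of nonzero polynomials is nonzero. By compactness and scaling, real polynomials $v,w$ of degree at most $k$ therefore satisfy

$$\tau_n\sup_{I_n}|w|^m\,\sup_{I_n}|v|^2\le C\int_{I_n}|w|^m|v|^2dt.$$

Apply this for almost every $x$, together with $\sup_{I_n}|\hat u_i(\cdot,x)|\le C\sup_{I_n}|u_i(\cdot,x)|$. This gives the third inequality. □

## 5. Error estimates for the optimality system

### 5.1. An auxiliary optimality system

We first drop the diffusion and the nonlinearity and keep the coupling. For $G\in L^1(0,T)^2$, let $\chi=S_\tau G$ be the pair of real piecewise polynomials of degree at most $k$ such that

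$$D(\chi,\psi)+\varepsilon^{-1}\int_0^T\chi^\perp\cdot\psi\,dt=\varepsilon^{-1}\int_0^TG\cdot\psi\,dt\tag{5.1}$$

for all such pairs $\psi$. Here $D$ is formed with $\mathbb R$ in place of $H$. The choice $\psi=\chi^\perp$ shows that (5.1) is uniquely solvable.

The operator $S_\tau$ has a piecewise polynomial $2\times2$ integral kernel $\mathsf S(t,t')$. Through this kernel it acts on pairs with values in any Banach space.

**Lemma 5.1.** *For every Banach space $E$ and $1\le s\le\infty$, the norm of $S_\tau$ on $L^s[0,T;E]^2$ is bounded by a constant that depends only on $k$.*

*Proof.* All constants in this proof depend only on $k$. First let $G$ be $\mathbb R^2$-valued with $|G|\le1$, and put $\nu=\sup|\chi|$.

*Step 1: Blocks.* Call $I=I_i\cup\dots\cup I_j$ a block, and let $D_I$ be the form $D$ for the partition of $I$. For $\psi$ supported in $I$, (5.1) reads

$$D_I(\chi,\psi)+\varepsilon^{-1}\int_I\chi^\perp\cdot\psi\,dt=\varepsilon^{-1}\int_IG\cdot\psi\,dt+\chi_1^{i-1}\psi_{1+}^{i-1}+\chi_{2+}^j\psi_2^j.$$

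Put

$$\mathsf n(\psi)^2=\sup_I|\psi|^2+\varepsilon^{-1}\int_I|\psi|^2dt,\qquad\sigma^2=|\chi_1^{i-1}|^2+|\chi_{2+}^j|^2+|I|/\varepsilon.$$

The right side is at most $C\sigma\,\mathsf n(\psi)$. We test with $\chi^\perp$, and with the function $\hat\chi$ constructed on $I$ as in Lemma 4.1. This gives

$$\varepsilon^{-1}\int_I|\chi|^2dt\le C\sigma\,\mathsf n(\chi),\qquad|\chi(t)|^2\le C\varepsilon^{-1}\int_I|\chi|^2dt+C\sigma\,\mathsf n(\chi).$$

Therefore

$$\sup_I|\chi|^2+\varepsilon^{-1}\int_I|\chi|^2dt\le C\big(|\chi_1^{i-1}|^2+|\chi_{2+}^j|^2+|I|/\varepsilon\big).\tag{5.2}$$

*Step 2: The maximum norm.* Let $\Lambda\ge1$. If $|I|\ge\Lambda\varepsilon$, then (5.2) bounds the mean of $|\chi|^2$ over $I$ by $C(1+\nu^2/\Lambda)$. The same bound holds for the mean over some $I_n\subset I$. By an inverse estimate, that interval satisfies

$$\sup_{I_n}|\chi|^2\le C_2(1+\nu^2/\Lambda).$$

Call an interval *good* if it satisfies this inequality. A maximal block without good intervals then has length less than $\Lambda\varepsilon$. Its incoming values $\chi_1^{i-1}$ and $\chi_{2+}^j$ are zero or come from good intervals. Applying (5.2) to these blocks, we find

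$$\nu^2\le C_3(1+\nu^2/\Lambda+\Lambda),$$

with $C_3\ge1$ independent of $\Lambda$. The choice $\Lambda=2C_3$ gives $\nu\le C$.

*Step 3: The kernel.* Step 2 shows that $\sup_t\int_0^T|\mathsf S(t,t')|dt'\le C$. With $\psi=\Sigma v$, the left side of (5.1) becomes

$$b(\chi_1,v_2)+b(v_1,\chi_2)+\varepsilon^{-1}\int_0^T(\chi_2v_2-\chi_1v_1)dt,$$

which is symmetric in $\chi$ and $v$. So $\Sigma S_\tau$ is self-adjoint, and the kernel bound also holds with $t$ and $t'$ exchanged. Schur's test, applied to $|\mathsf S|$ and $\|G(\cdot)\|_E$, completes the proof. □

We now recall the usual DG projections [5, 18].

**Definition 5.2.** *Let $z\in C([0,T];H)^2$. On $I_n$, let $\pi z$ be the polynomial of degree at most $k$ that has the same moments as $z$ up to degree $k-1$ and satisfies*

$$(\pi z)_1^n=z_1(t^n),\qquad(\pi z)_{2+}^{n-1}=z_2(t^{n-1}).$$

*Let $P$ act as $P_n$ on $I_n$. For $z=(y,\mu/\varepsilon)$, the projection error and the subspace error are*

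$$z_p=(e_p,r_p/\varepsilon)=z-P\pi z,$$

$$\begin{aligned}E_{\rm sub}={}&\sum_{n=1}^{N-1}\min\Big\{\|(I-P_n)y(t^n)\|_H^2,\ \tau_{n+1}^{-1}\|P_{n+1}(I-P_n)y(t^n)\|_{V^*}^2\Big\}\\&+\frac1\alpha\sum_{n=1}^{N-1}\min\Big\{\|(I-P_{n+1})\mu(t^n)\|_H^2,\ \tau_n^{-1}\|P_n(I-P_{n+1})\mu(t^n)\|_{V^*}^2\Big\}.\end{aligned}$$

For a fixed subspace, $E_{\rm sub}=0$. We measure projection errors by

$$\mathcal E(v)=\|v\|_X^2+M^{\bar m}\|v\|_2^2+\|v\|_{m+2}^{m+2}.$$

**Assumption 5.3.** *The operators $P_n$ have norm at most $C_P$ on $V$ and on $L^{m+2}(\Omega)$. If $U_h^n$ differs from $U_h^{n-1}$ or from $U_h^{n+1}$, then also*

$$\|(I-P_n)v\|_H^2\le C_P\tau_n\|v\|_V^2\qquad\forall v\in V.\tag{5.3}$$

Lagrange elements on quasi-uniform meshes have these stability properties [9, 18]. For them, (5.3) follows from $h_n^2\le C\tau_n$. For a fixed subspace, (5.3) is not required.

**Lemma 5.4.** *Let $z\in\mathcal W^2$ and $\psi\in\mathcal U_h^2$.*

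*(a) For arbitrary subspaces,*

$$|B(z_p,\psi)|\le C\big(\|z_p\|_X^2+E_{\rm sub}+\varepsilon^{-1}\|z_p\|_2^2\big)^{1/2}|||\psi|||.$$

*(b) Let Assumption 5.3 hold. Put $\chi=S_\tau(z_p^\perp)$, $\tilde z=P\pi z+P\chi$ and $\zeta=z-\tilde z$. Then, with $C$ depending also on $C_P$,*

$$\mathcal E(\zeta)\le C\mathcal E(z_p),\qquad|B(\zeta,\psi)|\le C\big(\|z_p\|_X^2+E_{\rm sub}\big)^{1/2}|||\psi|||.$$

*Proof.* By Definition 5.2 the integrals in $D(z_p,\psi)$ vanish, and so do the terms at $t^0$ and $t^N$. Hence

$$D(z_p,\psi)=\sum_{n=1}^{N-1}\Big(-\big((I-P_n)z_1(t^n),[\psi_1^n]\big)+\big((I-P_{n+1})z_2(t^n),[\psi_2^n]\big)\Big).\tag{5.4}$$

As in [7], we bound each product in two ways. The first product is at most $\|(I-P_n)z_1(t^n)\|_H\|[\psi_1^n]\|_H$ in modulus. It also equals $(P_{n+1}(I-P_n)z_1(t^n),\psi_{1+}^n)$, where

$$\|\psi_{1+}^n\|_V\le C\tau_{n+1}^{-1/2}\|\psi\|_{L^2[I_{n+1};V]}.$$

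The second product is treated in the same way on $I_n$. Thus $|D(z_p,\psi)|\le CE_{\rm sub}^{1/2}|||\psi|||$. The Cauchy–Schwarz inequality for the other two terms of $B$ proves (a).

For (b), note that $\zeta=z_p-P\chi$. By Lemma 5.1 and the stability of $P$, both $\chi$ and $\zeta$ are bounded by a constant times $z_p$ in each of the norms of

$$L^\infty[0,T;H],\qquad L^2[0,T;V],\qquad L^2(Q),\qquad L^{m+2}(Q).$$

This gives $\mathcal E(\zeta)\le C\mathcal E(z_p)$.

By linearity, (5.1) also holds for $H$-valued functions. Moreover $\int(P\chi)^\perp\cdot\psi=\int\chi^\perp\cdot\psi$. Therefore $\varepsilon^{-1}\int\zeta^\perp\cdot\psi=D(\chi,\psi)$, and

$$B(\zeta,\psi)=D(z_p,\psi)+D(\chi-P\chi,\psi)+\int_0^Ta(\zeta,\psi)dt.$$

The factor $\varepsilon^{-1}$ has disappeared, and only the middle term remains to be estimated. It has the form (5.4), with $\chi_1^n$ and $\chi_{2+}^n$ in place of $z_1(t^n)$ and $z_2(t^n)$. Only nodes with $U_h^n\ne U_h^{n+1}$ contribute. At these nodes, (5.3) and an inverse estimate give

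$$\|(I-P_n)\chi_1^n\|_H^2+\|(I-P_{n+1})\chi_{2+}^n\|_H^2\le C\|\chi\|_{L^2[I_n\cup I_{n+1};V]}^2.$$

So the middle term is at most $C\|z_p\|_X|||\psi|||$. □

### 5.2. The nonlinear optimality system

The next estimate applies to every solution of (4.2). It does not require that solution to be a minimizer or to lie near $z$. We write $e_0=y_0-y_{h0}$.

**Proposition 5.5.** *There is a structural $\delta_0\in(0,\delta_1]$ with the following property. Let the hypotheses of Theorem 3.2 hold with $\delta\le\delta_0$, and let $z$ and $z_h$ solve (3.1) and (4.2). Let $\tilde z\in\mathcal U_h^2$ and $\zeta=z-\tilde z$. If $|B(\zeta,\psi)|\le L|||\psi|||$ for all $\psi\in\mathcal U_h^2$, then*

$$|||z_h-\tilde z|||^2\le C\big(\|e_0\|_H^2+L^2+\mathcal E(\zeta)\big).$$

*Proof.* Put $\xi=z_h-\tilde z$, so that $z_h-z=\xi-\zeta$. Let

$$\Phi=F(z_h)-F(z),\qquad\rho=|y_h|^m,\qquad\omega=\omega(z),\qquad L_1=L+\|e_0\|_H.$$

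The error equation is

$$B(\xi,\psi)+\int\Phi\cdot\psi=B(\zeta,\psi)-(e_0,\psi_{1+}^0)\le L_1|||\psi|||.\tag{5.5}$$

We shall bound all parts of $|||\xi|||^2$ by

$$\mathcal R=L_1|||\xi|||+\delta|||\xi|||^2+\int(\rho+\omega)|\zeta|^2.$$

*Step 1: The rotated error.* By (2.4), (2.5) and Young's inequality,

$$\begin{aligned}\Phi\cdot(\xi+\theta\xi^\perp)&\ge(c\rho-C\omega)|\xi-\zeta|^2-C(\rho+\omega)|\xi-\zeta||\zeta|\\&\ge\tfrac c4\rho|\xi|^2-C\omega|\xi|^2-C(\rho+\omega)|\zeta|^2.\end{aligned}$$

Take $\psi=\xi+\theta\xi^\perp$ in (5.5). With (4.3) and (2.6) we obtain

$$\|\xi\|_{L^2[0,T;V]}^2+\varepsilon^{-1}\|\xi\|_2^2+\sum_{n=0}^N\|[\xi^n]\|_H^2+\int\rho|\xi|^2\le C\mathcal R.\tag{5.6}$$

*Step 2: Arbitrary times.* Take $\psi=\hat\xi$ in (5.5). Lemma 4.1 and (2.4) give

$$\|\xi(t)\|_H^2\le C\Big(L_1|||\xi|||+\|\xi\|_{L^2[0,T;V]}^2+\varepsilon^{-1}\|\xi\|_2^2+\int(\rho+\omega)\big(|\xi|^2+|\hat\xi|^2+|\zeta|^2\big)\Big).$$

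By (4.4) with $w=y_h$, we have $\int\rho|\hat\xi|^2\le C\int\rho|\xi|^2$. By (2.6) and (4.4), $\int\omega(|\xi|^2+|\hat\xi|^2)\le C\delta|||\xi|||^2$. So (5.6) bounds the right side by $C\mathcal R$. Take the supremum over $t$, add (5.6), and choose $\delta_0$ small. Then

$$|||\xi|||^2+\int\rho|\xi|^2\le CL_1^2+C\int(\rho+\omega)|\zeta|^2.\tag{5.7}$$

*Step 3: Removing the discrete state from the right side.* Let $0<\gamma<1$. Where $|\zeta|\le\gamma|\xi|$, we have $\rho|\zeta|^2\le\gamma^2\rho|\xi|^2$. Elsewhere $|y_h|\le|y|+(1+\gamma^{-1})|\zeta|$. Hence

$$\rho|\zeta|^2\le\gamma^2\rho|\xi|^2+C_\gamma\big(\omega|\zeta|^2+|\zeta|^{m+2}\big).$$

For a small structural $\gamma$, the first term is absorbed by the left side of (5.7). Finally, $\int\omega|\zeta|^2\le C\mathcal E(\zeta)$ by the first inequality in (2.6). □

### 5.3. Symmetric error estimates

**Theorem 5.6.** *Let Assumptions 2.1 and 2.2 hold. Choose $M\ge1$ with $U,y_L\in\mathcal B(M,\delta_0)$, and let*

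$$0<\alpha\le\alpha_0=\delta_0^2M^{-2\bar m}.$$

*Let $(y,\mu)$ be the unique solution of the optimality system. Let $(y_h,\mu_h)$ be any solution of (4.2), on any time partition, and put $e=y-y_h$ and $r=\mu-\mu_h$.*

*(a) For arbitrary subspaces $U_h^n$,*

$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le C\big(\|e_0\|_H^2+\mathcal E(z_p)+E_{\rm sub}+\alpha^{-1/2}\|z_p\|_2^2\big).$$

*(b) Under Assumption 5.3,*

$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le C\big(\|e_0\|_H^2+\mathcal E(z_p)+E_{\rm sub}\big).$$

*The constant is structural in (a), and depends in addition on $C_P$ in (b). In particular, it does not depend on $\alpha$, the data or the time partition.*

*Proof.* The left side is at most $2\|z-z_h\|_X^2$, and

$$\|z-z_h\|_X\le\|\zeta\|_X+|||z_h-\tilde z|||.$$

Apply Proposition 5.5 and Lemma 5.4, with $\tilde z=P\pi z$ for (a) and $\tilde z=P\pi z+P\chi$ for (b). □

Since $\alpha^{-1}\|r\|_X^2=\alpha\|g-g_h\|_X^2$, the theorem also bounds the control error. In the following cases the term of order $m+2$ can be dropped.

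**Corollary 5.7.** *In the setting of Theorem 5.6(b), suppose that one of the following holds:*

1. *$m=0$;*
2. *$|U|,|y_L|\le M$, and the $P_n$ have norm at most $C_P$ on $L^\infty(\Omega)$;*
3. *$m\le4/d$ and $\|z_p\|_X\le1$.*

*Then*

$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le CM^{\bar m}\big(\|e_0\|_H^2+\|e_p\|_X^2+\alpha^{-1}\|r_p\|_X^2+E_{\rm sub}\big).$$

*Proof.* It suffices to show that $\|z_p\|_{m+2}^{m+2}\le CM^{\bar m}\|z_p\|_X^2$. This is clear in case 1. In case 2, Theorem 3.2 gives $|z|\le C_1M$, so $\|z_p\|_\infty\le CM$. In case 3, use (2.1). □

**Remark 5.8.** Case 1 with $d=2$ and a fixed subspace is (1.4). For $m=0$, part (a) of the theorem also improves (1.3), with no condition on the subspaces. Its largest weights are $\alpha^{-1/2}$ on $\|e_p\|_2^2$ and $\alpha^{-3/2}$ on $\|r_p\|_2^2$.

For smooth solutions and a fixed space of degree $l$, the projection bounds in [5, Proposition 5.17] turn Corollary 5.7 into the bound $C(h^{2l}+\tau^{2k+2})$. Here $\alpha$ enters only through Sobolev norms of $(y,\alpha^{-1/2}\mu)$.

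Those norms may grow as $\alpha\to0$, because layers form. The next result therefore makes assumptions on the data alone. Put

$$\mathcal H=H^1[0,T;H]\cap L^2[0,T;H^2(\Omega)\cap V].$$

**Proposition 5.9.** *Let $d\le3$, let $\Omega$ be a convex polytope, let $A\in C^1(\bar\Omega)$, and let Assumption 2.1 hold with $m\le4$. Suppose that $y_0\in V$, $f\in L^2(Q)$ and $U\in\mathcal H$. Use a fixed Lagrange space on a quasi-uniform mesh of size $h$, with $y_{h0}=P_1y_0$. Then there are $\alpha_0>0$ and $C$, independent of $\alpha$, $h$ and the time partition, such that for $\alpha\le\alpha_0$*

$$\|e\|_X^2+\alpha^{-1}\|r\|_X^2\le C\big(h^2+\tau+\kappa^2\|y_0-U(0)\|_V^2\big),\qquad\kappa=\max_n\big(e^{-t^{n-1}/\varepsilon}-e^{-t^n/\varepsilon}\big).$$

*Proof.* Constants in this proof may depend on the data. By elliptic regularity, solutions of the linear equation with source in $L^2(Q)$ and initial value in $V$ are bounded in $\mathcal H$. Also $\mathcal H\subset C([0,T];V)\cap L^{10}(Q)$. We may thus take $q=10$. By Theorem 3.2, $\|z\|_{10}\le C$, and so $\|F(z)\|_2\le C$.

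Define

$$v(t)=(1-t/T)e^{-t\mathcal A}(y_0-U(0)),\qquad u=z-(U,0)-e^{-t/\varepsilon}(v,v).$$

Then $\|v\|_{\mathcal H}\le C\|y_0-U(0)\|_V$ and $u_1(0)=u_2(T)=0$. A direct computation gives

$$\mathcal Lu=(f-U_t-\mathcal AU,0)-F(z)-e^{-t/\varepsilon}(v_t+\mathcal Av,-v_t+\mathcal Av).$$

The right side is bounded in $L^2(Q)^2$, so $\|u\|_2\le C\varepsilon$ by (3.4). Then $\|u\|_{\mathcal H}\le C$ by (3.3). In particular, $z$ is bounded in $L^\infty[0,T;V]\cap L^2[0,T;H^2(\Omega)]$, and

$$\|z-Pz\|_X+\|e_0\|_H\le Ch.$$

Write $\operatorname{osc}_n(w;E)$ for the oscillation of $w$ on $I_n$ in the norm of $E$. For $w\in\mathcal H$ we have

$$\operatorname{osc}_n(w;H)\le\tau^{1/2}\|w_t\|_2,\qquad\sum_n\operatorname{osc}_n(w;V)^2\le C\|w\|_{\mathcal H}^2.\tag{5.8}$$

To see the second bound, let $\bar w$ be $w$ minus its mean over $I_n$. With norms in $L^2[I_n;H]$,

$$\sup_{I_n}a(\bar w,\bar w)\le\big(\tau_n^{-1}\|\bar w\|+2\|w_t\|\big)\|\mathcal A\bar w\|\le3\|w_t\|\,\|\mathcal Aw\|.$$

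The operator $\pi$ reproduces constants and is bounded in the maximum norm. Hence $\|z-\pi z\|_{L^\infty[I_n;E]}\le C\operatorname{osc}_n(z;E)$ for $E=H$ and $E=V$. We apply (5.8) to $U$, $u$ and $v$, and use

$$\operatorname{osc}_n(e^{-t/\varepsilon}v;E)\le\operatorname{osc}_n(v;E)+\kappa\sup_t\|v\|_E.$$

This gives $\|z-\pi z\|_X^2\le C(\tau+\kappa^2\|y_0-U(0)\|_V^2)$.

Now $z_p=(z-Pz)+P(z-\pi z)$. Since $V\subset L^{m+2}(\Omega)$,

$$\|z_p\|_{m+2}^{m+2}\le C\|z_p\|_{L^\infty[0,T;V]}^m\|z_p\|_X^2\le C\|z_p\|_X^2.$$

Theorem 5.6(b) completes the proof. □

Let $n_0=\lceil\tau^{-1/2}\rceil$. Adding to a partition those points $-\varepsilon\log(j/n_0)$, $1\le j\le n_0$, that lie in $(0,T)$ makes $\kappa^2\le\tau$. The error is then $O(h+\tau^{1/2})$ uniformly in $\alpha\le\alpha_0$, even if $U(0)\ne y_0$.

### 5.4. Examples

In both examples $A=I$.

**Example 5.10 (the role of $H_0^1$ stability).** Let $\phi=0$, $T=1$, $N=1$, $k=0$ and $y_0=y_{h0}=0$. For $v\in V\cap L^\infty(\Omega)$ put $U=6t(1-t)v$ and $f=U_t+\mathcal AU$. For every $\alpha$ we then have $z=z_p=(U,0)$. By homogeneity we may take $M=1$, so $\mathcal E(z_p)\le C\|v\|_V^2$. The scheme reads

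$$(z_h,\psi)+a(z_h,\psi)+\varepsilon^{-1}(z_h^\perp,\psi)=a(v,\psi_1)-\varepsilon^{-1}(v,\psi_2).$$

For a fixed subspace, $z_h\to(P_1v,0)$ as $\varepsilon\to0$. An estimate as in Theorem 5.6(b), with a constant independent of $\alpha$, therefore implies $\|P_1v\|_V\le C\|v\|_V$. By density this holds on all of $V$. Thus stability in $V$ is necessary.

Next let $v_j$ be the $H$-orthonormal Dirichlet eigenfunctions. For $j>1$ take

$$v=v_1,\qquad\varphi=(v_1+v_j)/\sqrt2,\qquad U_h^1=\operatorname{span}\{\varphi\},\qquad\varepsilon^{-1}=1+\|\varphi\|_V^2.$$

Then $z_h=(Z_1,Z_2)\varphi$ with $Z_1+Z_2=\varepsilon a(v,\varphi)>0$ and $Z_1-Z_2=1/\sqrt2$. Hence $\|y_h\|_V^2\ge(\varepsilon^{-1}-1)/8$. As $j\to\infty$ we get $\|e\|_X^2\ge c\alpha^{-1/2}$, while $z_p$ is fixed. The power of $\alpha$ in Theorem 5.6(a) is therefore sharp.

**Example 5.11 (the conditions on $\alpha$ and $q$).** Let $\phi=\phi(s)$ satisfy Assumption 2.1 and not be affine, and fix any $\alpha>0$. Choose $y,v\in C_c^\infty(Q)$ such that

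$$R=\phi(y+v)-\phi(y)-\phi'(y)v\not\equiv0.$$

Given $\mu\in C_c^\infty(Q)$, set $y_0=0$ and define $f$ and $U$ by (3.1). The state $y+v$ corresponds to the control increment $w=v_t-\Delta v+\phi(y+v)-\phi(y)$, which does not depend on $\mu$. We can therefore choose $\mu$ so that (3.7) is negative. The optimality system then has a solution that is not optimal.

For $m=0$, a minimizer exists and solves (3.1) by standard arguments [19]. So there are two different solutions, and both lie in $C([0,T];V)^2$. With spaces spanned by eigenfunctions, both projection errors tend to zero under refinement. One discrete solution cannot approach both. Hence neither Theorem 3.2 nor the estimate of Theorem 5.6 can hold with a threshold independent of the data.

Now let $\phi(s)=|s|^ms$ with $m\ge\max\{1,4/d\}$. The smallest exponent in Assumption 2.2 is then $q=m(d+2)/2$. Rescale the example about an interior point of $Q$, taken as the origin. Replace each of $z,v,U$ by $\lambda^{2/m}$ times its value at $(\lambda^2t,\lambda x)$. Replace $f$ by $f_\lambda=\lambda^{2+2/m}f(\lambda^2t,\lambda x)$, and $\varepsilon$ by $\lambda^{-2}\varepsilon$.

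For large $\lambda$ this is again a solution of (3.1) that is not optimal. Let $1+2/d<s<q$ and $1/s_1=1/s+2/(d+2)$. By (A.2),

$$\|U_\lambda\|_s+\|y_{L,\lambda}\|_s\le\|U_\lambda\|_s+C\|f_\lambda\|_{s_1}\le C\lambda^{2/m-(d+2)/s}\to0.$$

So for these nonlinearities, Theorem 3.2 is false if $q$ is replaced by a smaller exponent. For $\phi(s)=s^3$, the sharp exponent in that theorem is $4$ when $d=2$ and $5$ when $d=3$.

## 6. Conclusion

Below a threshold that depends on the data, and under Assumptions 2.1, 2.2 and 5.3, the DG error for the optimality system is bounded by projection and subspace errors with a constant independent of $\alpha$. The time partition is arbitrary when the subspace is fixed, and the estimate holds for every discrete stationary point. The proof uses that the control is unconstrained and that control and observation both cover all of $Q$. Control constraints and localized controls are not covered. We also do not know whether (5.3) can be omitted.

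## Appendix A. Quoted results on the heat semigroup

The Dirichlet semigroup $e^{-t\mathcal A}$ has a kernel satisfying the Gaussian bound [8, Section 3.2]

$$0\le\mathsf k_t(x,x')\le Ct^{-d/2}e^{-c|x-x'|^2/t},\qquad t>0,\tag{A.1}$$

where $C$ and $c$ depend only on $d,\eta,C_c$. Its norm from $L^{s_1}(\Omega)$ to $L^{s_2}(\Omega)$, $s_1\le s_2$, is therefore at most $Ct^{-\frac d2(1/s_1-1/s_2)}$.

Let $\mathcal Gv(t)=\int_0^te^{-(t-t')\mathcal A}v(t')dt'$. Its adjoint $\mathcal G^*$ is the corresponding backward operator. For the exponents in (3.5),

$$\|\mathcal Gv\|_{s_2}+\|\mathcal G^*v\|_{s_2}\le C_{s_1,s_2}\|v\|_{s_1}.\tag{A.2}$$

This follows from the Hardy–Littlewood–Sobolev inequality in time if $1/s_1-1/s_2=2/(d+2)$, and from Young's inequality otherwise.

## Appendix B. Quoted results on the discrete characteristic function

The following construction is from [7, Section 2.3]. Let $t\in I_n$ and $v\in\mathcal P_k(I_n)$. There is exactly one $\hat v\in\mathcal P_k(I_n)$ with

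$$\hat v_+^{n-1}=v_+^{n-1},\qquad\int_{I_n}\hat v\,w\,dt'=\int_{t^{n-1}}^tv\,w\,dt'\quad\forall w\in\mathcal P_{k-1}(I_n).$$

The map $v\mapsto\hat v$ is linear and extends coefficientwise to polynomials with values in an inner product space $E$. By [7, Lemma 2.4],

$$\|\hat v\|_{L^2[I_n;E]}\le C_k\|v\|_{L^2[I_n;E]},$$

with $C_k$ depending only on $k$. An inverse estimate gives the same bound in $L^\infty[I_n;E]$.
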